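# Small regret for every agent from a shared decision: distributed online optimisation in random order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nominal and global regrets of distributed online optimisation are sums over agents, so both can be logarithmic while one agent loses what another gains. This paper asks when agents that all play the *same* decision can each pay almost exactly what they would pay at the offline optimum. We answer this for smooth, strongly convex losses that arrive in random order, when the horizon $T$ is known and agents store their past losses. On every polytope, a conditional gradient algorithm with at most one linear optimisation per round keeps the expected regret of the worst-off agent at $O(\log^2T)$. No algorithm does better on any compact convex set with more than one point. For a general compact convex set in $\mathbb R^d$ and at least $2d$ agents, a geometric quantity, the reflection modulus, determines the minimax exponent and decides whether polylogarithmic regret is possible. Up to logarithms, the rate is $T^{1-p/2}$ on $\ell_p$ balls with $1<p<2$ and $d\ge2$, and $T^{1/3}$ on spectrahedra of order at least three. The set, the network and the loss constants are fixed in these rates, and the lower bounds require a gradient bound that is not too small. Polylogarithmic regret is impossible in adversarial order or without the horizon.

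## 1 | INTRODUCTION

In distributed online optimisation, agents with private, time-varying losses communicate over a graph and compete with the best fixed decision for the whole network [2–5]. Shen, Li, Fang and Dong [1] study this problem for smooth, strongly convex losses, using the local linear optimisation oracle of Garber and Hazan [7]. They work with two measures. The nominal regret adds up what the agents pay at their own decisions, but it does not make those decisions agree. The global regret evaluates one agent's decisions on everybody's losses, and so rewards collaboration.

Logarithmic global regret is now well understood, including its dependence on the graph [4]. Its average over agents has also been studied [6]. None of these measures tells a single agent what collaboration costs it. Local gradients need not vanish at the common optimum, so an estimation error of order $t^{-1/2}$ may cost the network $1/t$ while moving a loss of order $t^{-1/2}$ from one agent to another. The only general bound on a single agent's share that we know of comes from Lipschitz continuity. It has order $\sqrt T$ even for independent data.

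The discussion in [1] therefore suggests a stronger goal: identical decisions, and a small value for *every term* of the nominal regret. This would control both regrets of [1], and the regret of every coalition, at once.

The closest earlier ideas come from other settings. Mannor, Tsitsiklis and Yu [8] showed that an adversary can make two cumulative objectives incompatible, and Proposition 4 below uses their two-phase argument. For random-order online convex optimisation with one objective, see [9]. Even-Dar, Mannor and Mansour [10] obtained nearly logarithmic regret for stochastic load balancing by correcting imbalances before a known horizon. Re-solving over the remaining rounds, and rounding small allocations to zero, come from revenue management [11, 12]. Squared-logarithmic and polynomial rates also occur in resource allocation [13], where they depend on the distribution of rewards. We borrow these algorithmic ideas. In our problem the deciding factor turns out to be the shape of the feasible set.

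The contributions, all for smooth and strongly convex losses, are as follows.

1. We give a shared-decision algorithm for a known horizon and any sequence that satisfies a deterministic balance condition. In random order on a polytope, the largest regret of an agent is $O(\log^2T)$ in expectation (Theorem 1 and Corollary 1).
2. We prove a lower bound of order $\log^2T$ on every feasible set. For $n\ge 2d$ agents, we determine the minimax exponent of every feasible set (Theorems 2–4).
3. We show that the horizon and a restriction on the order are both needed, and that the geometric obstruction disappears if decisions may differ (Propositions 2–4).

No result of [1] is used in the proofs. Section 2 states the problem and the algorithm, and Section 3 gives the analysis. Section 4 treats examples and alternative settings, and Section 5 concludes.

**Notations and Terminologies:** The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural logarithm. The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$ and projection $\Pi$. We fix $v,v'\in\mathcal K$ with $\|v'-v\|=D$ and put $e=(v'-v)/D$.

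## 2 | PROBLEM STATEMENT AND ALGORITHM

### 2.1 | Distributed online convex optimisation

There are $n\ge2$ agents on a connected undirected graph of diameter $\Delta$, and $T\ge2$ rounds. In round $t$, agent $i$ plays $x_{i,t}\in\mathcal K$, observes its loss function $f_{i,t}$, and exchanges one vector with each neighbour. It may store its past losses and evaluate their gradients. Write
$$f_t=\frac1n\sum_if_{i,t},\qquad \hat x_s=\arg\min_{x\in\mathcal K}\sum_{t\le s}f_t(x),\qquad x^*=\hat x_T .$$
An algorithm has a *shared decision* if $x_{i,t}=x_t$ for all $i$ and $t$.

In the *random-order model*, an adversary fixes a list of $T$ loss profiles, each containing one loss per agent. The profiles are presented in uniformly random order. Every exchangeable sequence, in particular every i.i.d. sequence, is a mixture of such instances.

Our upper bound needs only the following deterministic property. Put
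$$g_{i,t}=\nabla f_{i,t}(x^*),\qquad \bar g_i=\frac1T\sum_tg_{i,t},\qquad \bar g=\frac1n\sum_i\bar g_i .$$

**Definition 1.** A loss sequence is *$\sigma$-balanced* if $\|\sum_{t\in I}(g_{i,t}-\bar g_i)\|\le\sigma\sqrt{|I|}$ for every agent $i$ and every interval $I$ of rounds.

### 2.2 | Regret

The *individual regret* of agent $i$ is
$$N_i(T)=\sum_{t=1}^T\big(f_{i,t}(x_{i,t})-f_{i,t}(x^*)\big).$$
The nominal and global regrets of [1] are
$$R(T)=\sum_iN_i(T),\qquad R^j(T)=n\sum_t\big(f_t(x_{j,t})-f_t(x^*)\big).$$
With a shared decision, $R^j(T)=R(T)\le n\max_iN_i(T)$. We study
$$V(T)=\inf\ \sup\ \mathbb E\max_iN_i(T).$$
The infimum is over possibly randomised shared-decision algorithms that know $T$. The supremum is over random-order instances satisfying Assumption 1 below.

### 2.3 | A distributed algorithm with repayment

To first order, $N_i(T)$ equals $\langle\bar g_i,\sum_t(x_t-x^*)\rangle$. The algorithm therefore steers the *time average* of its decisions to $x^*$.

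Suppose that it plays $x$ for half of the remaining rounds, and then learns that the right average was $z$. It can repay the error by playing $2z-x$ in the other half, provided that this point is feasible.

**Definition 2 (Reflection modulus).** For $x,z\in\mathcal K$, let
$$\psi(x,z)=\|x-z\|^2+D\operatorname{dist}(2z-x,\mathcal K).$$
The *reflection modulus* of $\mathcal K$ is
$$\omega(r)=\sup_{c\in\mathcal K}\ \min_{x\in\mathcal K}\ \max_{z\in\mathcal K,\ \|z-c\|\le r}\psi(x,z).$$
A *reflection rule with bound $w$* assigns to $(c,r)$ a point $x=\mathrm{Safe}(c,r)\in\mathcal K$ such that $\psi(x,z)\le w(r)$ whenever $z\in\mathcal K$ and $\|z-c\|\le r$.

By compactness, a rule with $w=\omega$ exists. The function $\omega$ is non-decreasing and at most $2D^2$. Taking $x=c$ gives $\omega(r)\le r^2+Dr$. Taking $c=v$ and $z\in\{v,v+re\}$ gives $\omega(r)\ge r^2/4$ for $r\le D$. Hence
$$\alpha(\mathcal K):=\liminf_{r\to0}\frac{\log\omega(r)}{\log r}\in[1,2].$$

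The algorithm takes the constants $\mu,G$ of Assumption 1, a parameter $\sigma\ge\mu D$, and the integer latency $\tau\ge1$ of Lemma 4. Its working accuracy is $\eta=\mu D^2/(4GT)$. If $T<4\tau$, it plays one fixed point throughout.

> **ALGORITHM 1** Shared decision with repayment
>
> 1. Play a fixed point of $\mathcal K$ for $t_0=2\tau$ rounds. Set $j=0$ and $\Psi_0(u)=u$. Write $k_j=T-t_j$.
> 2. **while** $q_j:=\min\{t_j,k_j\}\ge2\tau$ **do**
> 3. &emsp;Set $m_j=\lfloor q_j/2\rfloor$, $\ t_{j+1}=t_j+m_j$, $\ s_j=t_j-\tau$ and $r_j=4\sigma/(\mu\sqrt{m_j})$.
> 4. &emsp;During rounds $s_j+1,\dots,t_j$, compute $c_j\in\mathcal K$ with $\|c_j-\Psi_j(\hat x_{s_j})\|\le\eta$, and broadcast $p_j=\mathrm{Safe}(c_j,r_j)$.
> 5. &emsp;All agents play $p_j$ in rounds $t_j+1,\dots,t_{j+1}$.
> 6. &emsp;Define $\Psi_{j+1}(u)=\Pi\big(\Psi_j(u)+\frac{m_j}{k_{j+1}}(\Psi_j(u)-p_j)\big)$ and increase $j$.
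> 7. **end while**
> 8. Keep the last decision in the remaining rounds.

*Remark 1.* The point $\Psi_j(u)$ is the average that remains to be played if the final optimum is $u$. The projection in Step 6 writes off any debt that cannot be repaid.

## 3 | REGRET ANALYSIS

**Assumption 1.** On $\mathcal K$, every $f_{i,t}$ is $\mu$-strongly convex, its gradient is $\beta$-Lipschitz, and $\|\nabla f_{i,t}\|\le G$. We write $\kappa=\beta/\mu\ge1$.

**Assumption 2 (for lower bounds only).** $G\ge4\mu D$.

Assumption 1 is satisfiable only if $G\ge\mu D/2$, so $\eta\le D/(2T)$. Assumption 2 leaves room for quadratic losses with different centres.

### 3.1 | Auxiliary lemmas

The first lemma connects the two input models.

**Lemma 1.** In random order, the sequence is $\sigma$-balanced with probability at least $1-\delta$, where $\sigma^2=8G^2\log(2nT^2/\delta)$.

*Proof.* The point $x^*$ does not depend on the order. Fix $i$ and put $M_k=\sum_{t\le k}(g_{i,t}-\bar g_i)/(T-k)$ for $k<T$. The increment $M_k-M_{k-1}$ equals $g_{i,k}$ minus the mean of $g_{i,k},\dots,g_{i,T}$, divided by $T-k$. Thus $M$ is a martingale, and its first $k$ increments have norm at most $2G/(T-k)$.

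A Hilbert-space martingale with increment bounds $b_l$ satisfies $\mathbb P(\|M_k\|\ge u)\le2\exp(-u^2/(2\sum_l b_l^2))$ [14, Theorem 3.5]. Hence $\|\sum_{t\le k}(g_{i,t}-\bar g_i)\|>\sigma\sqrt k$ has probability at most $\delta/(nT^2)$. Every interval of length $k$ has the same law, and the sum over all $T$ rounds is zero. A union bound completes the proof. ∎

Near the horizon, the leader $\hat x_s$ is much closer to $x^*$ than $s^{-1/2}$. This is what makes repayment possible.

**Lemma 2.** On a $\sigma$-balanced sequence,
$$\|\hat x_s-x^*\|\le\frac{\sigma\sqrt{\min\{s,T-s\}}}{\mu s},\qquad 0\le\langle\bar g,\hat x_s-x^*\rangle\le\frac{\sigma^2}{\mu s}.$$

*Proof.* Let $E_s=\sum_{t\le s}(\nabla f_t(x^*)-\bar g)$. Since $E_T=0$, we have $\|E_s\|\le\sigma\sqrt{\min\{s,T-s\}}$. Strong convexity and the optimality of $\hat x_s$ give
$$\mu s\|\hat x_s-x^*\|^2+s\langle\bar g,\hat x_s-x^*\rangle\le\|E_s\|\,\|\hat x_s-x^*\|.$$
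The optimality of $x^*$ makes the second term non-negative. Both claims follow. ∎

Now let $\mathcal K$ be a polytope, described within its affine hull by facet inequalities with unit normals. Let $\xi\le D$ be the smallest positive slack of a vertex in one of these inequalities, and put $\chi=(d+1)D/\xi$. The parameter $\xi$ is also the one behind the local oracle of [7].

**Lemma 3.** A polytope has a reflection rule with bound $w(r)=25\chi^2r^2$. The rule needs only $\xi$, $D$ and a decomposition of $c$ into at most $d+1$ vertices.

*Proof.* Let $\theta=4r/\xi$. If $(d+1)\theta>1/3$, return $c$. Then $\psi\le r^2+Dr\le(1+12\chi)r^2$.

Otherwise, delete the vertices of weight below $\theta$ and renormalise to obtain $x$. The deleted mass is at most $1/3$, and $\|x-c\|\le(d+1)\theta D=4\chi r$.

Let $b(\cdot)$ be the slack of a facet, and let $z\in\mathcal K$ satisfy $\|z-c\|\le r$. If $b(x)=0$, then $b(2z-x)=2b(z)\ge0$. If $b(x)>0$, some retained vertex has slack at least $\xi$, so $b(c)\ge\theta\xi=4r$. Since $b(x)\le\frac32b(c)$,
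$$b(2z-x)\ge2(b(c)-r)-\tfrac32b(c)\ge0 .$$
Thus $2z-x\in\mathcal K$ and $\psi(x,z)\le(1+4\chi)^2r^2$. Both cases give the stated bound, because $\chi\ge1$. ∎

We use the following result of [7]. A polytope has a local linear optimisation oracle, with a parameter $\rho$ depending only on the polytope, that costs one linear optimisation per query. For the objective $\frac12\|x-y\|^2$, the associated conditional gradient method has gap at most $C_0e^{-k/(4\rho^2)}$ after $k$ queries, where $C_0$ bounds the initial gap. Its iterates are explicit convex combinations of vertices.

**Lemma 4.** Let $L=\log(4\kappa GT/(\mu D))$. With exact projections, Step 4 can be carried out with $\tau=O(\Delta\kappa L)$. On a polytope, it can be carried out without projections, using at most one linear optimisation per round in the whole network, with $\tau=O((\Delta+\rho^2L)\kappa L)$.

*Proof.* Root a breadth-first spanning tree at any agent. The root can evaluate the gradient of $s^{-1}\sum_{t\le s}f_t$ at a point in $2\Delta$ rounds, by one broadcast and one summation. A projected gradient step of size $1/\beta$ multiplies the distance to $\hat x_s$ by at most $1-1/(2\kappa)$ [15, Theorem 3.10].

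Suppose that every projection returns a feasible point with error at most $\eta'$. After $N$ steps, the distance to $\hat x_s$ is at most $De^{-N/(2\kappa)}+2\kappa\eta'$. Evaluating $\Psi_j$ takes $j$ more projections. Their maps have Lipschitz constants $k_l/k_{l+1}\ge 1$, whose product is at most $T$. The final error is therefore at most
$$T\big(De^{-N/(2\kappa)}+(2\kappa+j)\eta'\big).$$
By (1) below, $j=O(\log T)$. So $N=O(\kappa L)$ and $\log(D/\eta')=O(L)$ suffice.

Every point to be projected lies within $D+G/\beta$ of $\mathcal K$. On a polytope, each projection thus needs $O(\rho^2L)$ oracle queries. Carathéodory's reduction gives the decomposition required by Lemma 3. Finally, $m_j\ge\tau$, so the computation windows do not overlap. ∎

### 3.2 | Regret bound

Let $J$ be the number of epochs. Since $m_j\ge q_j/3$, the time $t_j$ grows by a factor of at least $4/3$ until it passes $T/2$. After that, $k_j$ shrinks by a factor of at least $3/2$. Hence, for $T\ge4\tau$,
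$$J\le6\log T,\qquad m_j\le k_{j+1},\qquad k_J<2\tau. \tag{1}$$

**Theorem 1.** Suppose that Assumption 1 holds and that the sequence is $\sigma$-balanced, with $\sigma\ge\mu D$. Algorithm 1, run with a reflection rule with bound $w$, satisfies
$$\max_i|N_i(T)|\le\Big(25\beta+\frac GD\Big)\sum_{j<J}m_j\,w\Big(\frac{4\sigma}{\mu\sqrt{m_j}}\Big)+\frac{3\sigma^2}{\mu}\log T+6\tau GD .$$

*Proof.* The case $T<4\tau$ is immediate. Otherwise, put
$$z_j=\Psi_j(x^*),\qquad a_j=\|p_j-z_j\|,\qquad d_j=\operatorname{dist}(2z_j-p_j,\mathcal K),\qquad \theta_j=m_j/k_{j+1}\le1 .$$

*The radius is large enough.* The map $\Psi_j$ is $(T/k_j)$-Lipschitz. Also $s_j\ge t_j/2$, $\ \min\{s_j,T-s_j\}\le\frac32q_j$ and $t_jk_j\ge q_jT/2$. Lemma 2 and $q_j\ge2m_j$ give
$$\|c_j-z_j\|\le\eta+\frac{2T\sigma\sqrt{3q_j/2}}{\mu t_jk_j}\le\frac{(\frac12+2\sqrt3)\sigma}{\mu\sqrt{m_j}}\le r_j .$$
Consequently,
$$a_j^2+Dd_j\le w(r_j). \tag{2}$$

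*The time average is close to $x^*$.* The point $z_{j+1}$ is the projection of
$$\frac{k_jz_j-m_jp_j}{k_{j+1}}=(1-\theta_j)z_j+\theta_j(2z_j-p_j).$$
By convexity, this point is within $\theta_jd_j$ of $\mathcal K$. Therefore $\|k_jz_j-m_jp_j-k_{j+1}z_{j+1}\|\le m_jd_j$. Summing over $j$, with $z_0=x^*$ and $k_0=\sum_jm_j+k_J$, we obtain
$$\Big\|\sum_jm_j(p_j-x^*)\Big\|\le\sum_jm_jd_j+2\tau D. \tag{3}$$

*Repayment is cheap.* Since $\Pi$ is non-expansive, $\|z_{l+1}-z_l\|\le\theta_la_l\le2m_la_l/k_l$. Let $\varphi=a_l$ on $(k_{l+1},k_l]$ for each $l<J$, and $\varphi=0$ elsewhere. For $k\in(k_{j+1},k_j]$,
$$\|z_j-x^*\|\le2\int_k^\infty\frac{\varphi(u)}u\,du .$$
Hardy's inequality $\int_0^\infty(\int_k^\infty\varphi(u)u^{-1}du)^2dk\le4\int_0^\infty\varphi^2$ [16] gives $\sum_jm_j\|z_j-x^*\|^2\le16\sum_jm_ja_j^2$. By Minkowski's inequality,
$$Q:=\sum_jm_j\|p_j-x^*\|^2\le25\sum_jm_ja_j^2. \tag{4}$$

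*The individual regrets.* The rounds outside the epochs contribute at most $4\tau GD$ in absolute value. In epoch $j$, the difference $f_{i,t}(p_j)-f_{i,t}(x^*)$ is within $\frac\beta2\|p_j-x^*\|^2$ of $\langle g_{i,t},p_j-x^*\rangle$. Replacing $g_{i,t}$ by $\bar g_i$ changes the sum of these linear terms by at most
$$\sum_j\sigma\sqrt{m_j}\,\|p_j-x^*\|\le\frac{J\sigma^2}{2\mu}+\frac\mu2Q .$$
It follows that
$$|N_i(T)|\le G\Big\|\sum_jm_j(p_j-x^*)\Big\|+\beta Q+\frac{J\sigma^2}{2\mu}+4\tau GD .$$
Substituting (1)–(4) completes the proof. ∎

**Corollary 1.** Let $\mathcal K$ be a polytope and let Assumption 1 hold. With at most one linear optimisation per round and no projections, Algorithm 1 achieves
$$\max_i|N_i(T)|=O\Big(\big(\beta+\tfrac GD\big)\frac{\chi^2\sigma^2}{\mu^2}\log T+GD(\Delta+\rho^2L)\kappa L\Big)$$
on every $\sigma$-balanced sequence with $\sigma\ge\mu D$. In random order, with all parameters other than $T$ fixed, $\mathbb E\max_i|N_i(T)|=O(\log^2T)$.

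*Proof.* Combine Theorem 1 with Lemmas 3 and 4. In random order, take $\sigma$ from Lemma 1 with $\delta=1/T$; it is at least $\mu D$. The failure event contributes at most $GD$. ∎

*Remark 2.* The bound is two-sided, so no agent either subsidises the others or profits from them by more than this amount. It needs no interior optimum and no strict complementarity.

### 3.3 | Lower bounds

The lower bounds hold even if all past losses are instantly known to everyone. They use losses of the form
$$f_{i,t}(x)=\frac\mu2\|x-y_t\|^2+\langle h_i,x\rangle,\qquad\sum_ih_i=0 .$$
For such losses, $x^*=\Pi(T^{-1}\sum_ty_t)$ and
$$N_i(T)=\sum_t\big(f_t(x_t)-f_t(x^*)\big)+\Big\langle h_i,\sum_t(x_t-x^*)\Big\rangle. \tag{5}$$
In each construction, $\|x-y_t\|\le3D$ on $\mathcal K$ and $\|h_i\|\le\mu D$. The losses are therefore admissible under Assumption 2.

The second logarithm in Corollary 1 cannot be removed. Near the boundary, an algorithm must keep a reserve against overshooting, and spending that reserve is costly.

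**Theorem 2.** Under Assumptions 1 and 2, $V(T)\ge c_0\mu D^2\log^2T$ for every $\mathcal K$, every $n\ge2$ and all $T\ge T_0$. Here $c_0>0$ and $T_0$ are absolute constants.

*Proof.* Take $y_t=v+D\varepsilon_te$ with independent uniform signs $\varepsilon_t$. Take $h_1=-h_2=\mu De$ and all other $h_i=0$. Put $u_t=\langle x_t-v,e\rangle/D$. Since $\|x_t-v'\|\le D$, we have $u_t\ge0$. Let $U_t$ and $S_t$ be the partial sums of $u_t$ and $\varepsilon_t$.

If $S_T\ge0$, then $x^*=v+D(S_T/T)e$. Also $\sum_tf_t(x^*)\le\sum_tf_t(v)$, and $\mathbb E[f_t(x_t)-f_t(v)]\ge\frac12\mu D^2\,\mathbb Eu_t^2$. By (5), $\mathbb E\max_iN_i(T)\ge\mu D^2B$, where
$$B=\mathbb E\Big[\frac12\sum_tu_t^2+|U_T-S_T|\,\mathbf 1\{S_T\ge0\}\Big].$$
We may assume that $B\le\log^2T$.

Fix an integer $k\in[T^{1/4},T^{1/2}]$, and put
$$t=T-k,\qquad a=\tfrac14\sqrt{k\log k},\qquad Z=S_T-S_t,\qquad A=\{S_t\ge\sqrt T\}.$$
All the estimates below are uniform in $k$ as $T\to\infty$. The central limit theorem gives $\mathbb P(A)\ge1/7$. On $A$, we have $S_T\ge0$. The normal approximation of moderate binomial deviations [17, Section VII.6] gives $\mathbb P(Z\le-2a)=k^{-1/8+o(1)}\ge k^{-1/4}$.

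The sequence $U$ is non-decreasing. So if $S_t-U_t\le a$ and $Z\le-2a$, then $U_T-S_T\ge a$. Since $Z$ is independent of $(S_t,U_t)$,
$$\mathbb P(A,\ S_t-U_t\le a)\le Bk^{1/4}/a=o(1).$$
Markov's and Chebyshev's inequalities give
$$\mathbb P(A,\ |U_T-S_T|\ge a/4)\le4B/a=o(1),\qquad\mathbb P(|Z|\ge a/4)\le16k/a^2=o(1).$$
Hence, with probability at least $1/8$,
$$U_T-U_{T-k}=(U_T-S_T)+Z+(S_t-U_t)\ge a/2 .$$
The discrete Hardy inequality [16], applied to $u_T,u_{T-1},\dots,u_1$, now yields
$$8B\ge4\,\mathbb E\sum_tu_t^2\ge\sum_k\mathbb E\Big(\frac{U_T-U_{T-k}}k\Big)^2\ge\sum_{T^{1/4}\le k\le T^{1/2}}\frac{\log k}{512\,k}.$$
The last sum has order $\log^2T$. ∎

The next theorem shows that the modulus in Theorem 1 constrains every algorithm.

**Theorem 3.** Under Assumptions 1 and 2, for every $\mathcal K$ and every $n\ge2d$,
$$V(T)\ge\frac{\mu T}{16\sqrt d}\ \omega\Big(\frac D{12d^{3/2}\sqrt T}\Big)-\frac{\mu D^2}3(1+\log T).$$

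*Proof.* Let $a=D/\sqrt d$ and $r=a/(12d\sqrt T)$. Fix $c\in\mathcal K$. For $z\in\mathcal K$ with $\|z-c\|\le r$, take
$$y_t=z+\zeta_t-\frac1T\sum_s\zeta_s,$$
where the $\zeta_t$ are independent and uniform on $[-a,a]^d$. This sequence is exchangeable, and $x^*=z$. Let $2d$ of the $h_i$ be $\pm\mu D$ times the coordinate vectors, and let the others be zero.

*Reduction to $\psi$.* By exchangeability, the conditional mean of $y_t-z$ given the past is
$$b_t=\frac1{T-t+1}\sum_{s\ge t}(y_s-z),\qquad\text{and}\qquad \mathbb E\|b_t\|^2\le\frac{D^2}{3(T-t+1)} .$$
Therefore
$$\mathbb E[f_t(x_t)-f_t(z)]=\mu\,\mathbb E\big[\tfrac12\|x_t-z\|^2-\langle b_t,x_t-z\rangle\big]\ge\tfrac\mu4\mathbb E\|x_t-z\|^2-\mu\,\mathbb E\|b_t\|^2 .$$
Let $m=\lceil T/2\rceil$, and let $X$ be the average of $x_1,\dots,x_m$. Then $\sum_t\|x_t-z\|^2\ge m\|X-z\|^2$. Since $T-m\le m$, convexity gives $\sum_t(x_t-z)=m(X+X'-2z)$ for some $X'\in\mathcal K$. Thus
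$$\max_i\Big\langle h_i,\sum_t(x_t-z)\Big\rangle\ge\frac{\mu Dm}{\sqrt d}\operatorname{dist}(2z-X,\mathcal K).$$
By (5),
$$\mathbb E\max_iN_i(T)\ge\frac{\mu T}{8\sqrt d}\,\mathbb E\psi(X,z)-\frac{\mu D^2}3(1+\log T). \tag{6}$$

*The first half does not reveal $z$.* The point $X$ is a fixed function of three independent objects: the algorithm's random seed, the vectors $\zeta_1,\dots,\zeta_m$, and
$$Y=T(z-c)-\sum_{s>m}\zeta_s .$$
Each coordinate of $\sum_{s>m}\zeta_s$ has an even log-concave density $\phi$, with variance at least $Ta^2/9$. Such a density is bounded by the reciprocal of its standard deviation [18], so $\phi(0)\le3/(a\sqrt T)$.

For every admissible $z$, the density of $Y$ at $y$ is at least $\prod_l\phi(|y_l|+Tr)$. This function does not depend on $z$, and its integral is at least $1-2dTr\phi(0)\ge1/2$. Hence there is one probability measure $\nu$ on $\mathcal K$ such that the law of $X$ dominates $\nu/2$ for all admissible $z$.

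Let $\bar x$ be the mean of $\nu$. The function $\psi(\cdot,z)$ is convex and non-negative, so $\mathbb E\psi(X,z)\ge\psi(\bar x,z)/2$. Choose $z$ to maximise the right-hand side, substitute in (6), and take the supremum over $c$. ∎

**Theorem 4.** Fix $\mathcal K\subset\mathbb R^d$, a connected network with $n\ge2d$ agents, and constants $\mu,\beta,G$ as in Assumptions 1 and 2. In random order with known horizon,
$$\limsup_{T\to\infty}\frac{\log V(T)}{\log T}=1-\frac{\alpha(\mathcal K)}2 .$$
Moreover:

- **(a)** $V(T)$ is polylogarithmic if and only if $\omega(r)\le r^2\log^{O(1)}(1/r)$ as $r\to0$.
- **(b)** If $\omega(r)=O(r^2)$, then $V(T)=\Theta(\log^2T)$. This part needs only $n\ge2$.
- **(c)** If $\omega(r)=\Theta(r^\gamma)$ as $r\to0$, with $\gamma<2$, then $V(T)$ has order $T^{1-\gamma/2}$ up to logarithmic factors.

*Proof.* Apply Theorem 1 with $w=\omega$, Lemma 1 with $\delta=1/T$, and Lemma 4. Since $\sigma^2=\Theta(\log T)$,
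$$V(T)=O\Big(\log^2T+\log T\cdot\max_{1\le m\le T}m\,\omega\big(C\sqrt{\log T/m}\,\big)\Big)$$
for a constant $C$. For each $0<\gamma<\alpha(\mathcal K)$, we have $\omega(r)=O(r^\gamma)$ for all $r>0$. This gives the upper bound on the exponent. The same display gives the upper bounds in (a)–(c).

Conversely, given a small $r$, let $T$ be the largest integer with $D/(12d^{3/2}\sqrt T)\ge r$. Then $T=\Theta(r^{-2})$. Theorem 3 and the monotonicity of $\omega$ give $\omega(r)=O(r^2(V(T)+\log T))$. This proves the converse in (a). Applied along a sequence that attains the limit inferior in $\alpha(\mathcal K)$, it also proves the lower bound on the exponent when $\alpha(\mathcal K)<2$.

Theorem 2 covers the case $\alpha(\mathcal K)=2$ and completes (b). The lower bound in (c) is Theorem 3. ∎

## 4 | EXAMPLES AND COMPARISONS

### 4.1 | Comparison of different feasible sets

**Proposition 1.** Under the hypotheses of Theorem 4, the following rates hold. The last two values of $V(T)$ are up to logarithmic factors.

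| Feasible set | $\omega(r)$ as $r\to0$ | $V(T)$ |
|---|---|---|
| Polytope | $\Theta(r^2)$ | $\Theta(\log^2T)$ |
| Unit $\ell_p$ ball, $2\le p<\infty$ | $\Theta(r^2)$ | $\Theta(\log^2T)$ |
| Unit $\ell_p$ ball, $1<p<2$, $d\ge2$ | $\Theta(r^p)$ | $T^{1-p/2}$ |
| $\{X\succeq0:\operatorname{tr}X=1\}$, order $k\ge3$ | $\Theta(r^{4/3})$ | $T^{1/3}$ |

*Proof.* By Theorem 4, it suffices to estimate $\omega$. Polytopes are covered by Lemma 3.

*The $\ell_p$ balls.* Put $F(x)=\|x\|_p^p$ and $\gamma=\min\{p,2\}$. On bounded sets, $F(z+h)+F(z-h)-2F(z)=O(\|h\|^\gamma)$. If $c$ is at least $2r$ from the boundary, take $x=c$, so that $2z-x\in\mathcal K$. Otherwise, take a boundary point $x$ within $2r$ of $c$. Then $F(2z-x)\le1+O(r^\gamma)$. In both cases $\psi=O(r^\gamma)$.

For the lower bound when $p<2$, let $s=r/2$, and take
$$c=(1,0,\dots,0),\qquad z_\pm=((1-s^p)^{1/p},\pm s,0,\dots,0).$$
Given $x\in\mathcal K$, choose the sign opposite to that of $x_2$. The first coordinate of $2z_\pm-x$ is at least $2(1-s^p)^{1/p}-1$, and the second has absolute value at least $2s$. Hence
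$$F(2z_\pm-x)\ge1+(2^p-2)s^p-O(s^{2p}).$$
The distance to $\mathcal K$ is therefore $\Omega(r^p)$.

*The spectrahedron.* We use the Frobenius norm. Let $\theta=r^{2/3}$, with $r$ so small that $k\theta\le1/3$ and $8r\le\theta$. Obtain $x$ from $c$ by deleting the eigenvalues below $\theta$ and renormalising. Then $\|x-c\|=O(\theta)$.

In an eigenbasis of $c$, the retained block of $2z-x$ is at least $(\theta/2-2r)I\succeq\theta I/4$. The off-diagonal block has norm at most $2r$, and the remaining block is positive semidefinite. Thus $2z-x$ has trace one and eigenvalues at least $-16r^2/\theta$. This gives $\psi=O(\theta^2+r^2/\theta)=O(r^{4/3})$.

For the lower bound, work in the first three coordinates, and let $E_{ll}$ denote the diagonal matrix units. Put $\vartheta=r/(2\theta)$ and $u_\pm=(\cos\vartheta,\pm\sin\vartheta,0)$, and take
$$c=(1-\theta)E_{33}+\theta E_{11},\qquad z_\pm=(1-\theta)E_{33}+\theta u_\pm u_\pm^\top .$$
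Both points $z_\pm$ are within $r$ of $c$. If $\|x-z_+\|\ge\theta/4$, then $\psi(x,z_+)\ge\theta^2/16$.

Otherwise $x_{11}\ge\theta/2$ for small $r$. The unit vectors $w_\pm=(\mp\sin\vartheta,\cos\vartheta,0)$ satisfy $z_\pm w_\pm=0$. The average of the two numbers $w_\pm^\top xw_\pm$ is at least $x_{11}\sin^2\vartheta$. For one of the signs, $2z_\pm-x$ therefore has a negative eigenvalue of size $\Omega(r^2/\theta)$. In both cases $\psi=\Omega(r^{4/3})$ for one of $z_\pm$. ∎

*Remark 3.* The $\ell_1$ ball, used in the experiments of [1], has squared-logarithmic regret. Yet the exponent of the $\ell_p$ ball tends to $1/2$ as $p\downarrow1$. An exact corner is harmless because the algorithm can wait in it, whereas a slightly rounded corner is costly.

### 4.2 | Comparison with classical algorithms

Follow-the-leader and gradient descent with step $1/(\mu t)$ do not use the horizon. No method of this kind can match Corollary 1.

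**Proposition 2.** Under Assumptions 1 and 2, for every $\mathcal K$ there is an i.i.d. instance on which every shared-decision algorithm that does not know the horizon satisfies
$$\max_{T'\le T}\mathbb E\max_iN_i(T')=\Omega(\mu D^2T^{1/3}).$$

*Proof.* Let $o=(v+v')/2$ and $y_t=o+\frac D2\varepsilon_te$. Take $h_1=-h_2=\frac12\mu De$ and all other $h_i=0$. Put $u_t=2\langle x_t-o,e\rangle/D$, and define $U_t,S_t$ as in Theorem 2. The optimum is now always the mean of the $y_t$. By (5), the left-hand side is at least $\mu D^2B/4$, where
$$B=\max_{T'\le T}\mathbb E\Big[\frac12\sum_{t\le T'}u_t^2+|U_{T'}-S_{T'}|\Big]\ge1 .$$

Take disjoint windows of length $m=\lceil32B^2\rceil\le33B^2$. In each window, the increment of $S$ has mean absolute value at least $\sqrt{m/2}\ge4B$, by Khintchine's inequality. The increment of $U$ thus has mean absolute value at least $2B$.

By the Cauchy–Schwarz inequality, each window contributes at least $4/33$ to $\mathbb E\sum_tu_t^2$. Hence $B\ge\frac2{33}\lfloor T/m\rfloor$, which gives $B=\Omega(T^{1/3})$. ∎

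### 4.3 | Comparison with separate decisions

The dependence on geometry is caused by exact agreement. If decisions may differ, a local linear optimisation protects each agent on any set.

**Proposition 3.** Suppose that Assumption 1 holds, $T$ is known, and the sequence is $\sigma$-balanced for a known $\sigma\ge\mu D$. For every $\mathcal K$, an algorithm with separate decisions, using projections and the local problem below, achieves
$$\max_i\max\Big\{N_i(T),\frac{R^i(T)}n\Big\}\le720\,\kappa\frac{\sigma^2}\mu\log T+4\tau GD,\qquad\tau=O(\Delta\kappa L).$$

*Proof.* Use the epochs of Algorithm 1 and drop the index $j$, so that $s\ge m$ and $r=4\sigma/(\mu\sqrt m)$. As in Lemma 4, the root computes $c\in\mathcal K$ within $\eta$ of $\hat x_s$. It broadcasts $c$ and $b=s^{-1}\sum_{t\le s}\nabla f_t(c)$.

Agent $i$ computes $a=s^{-1}\sum_{t\le s}\nabla f_{i,t}(c)$. Throughout the epoch, it plays a minimiser $p$ of $\langle a,\cdot\rangle$ over
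$$\{x\in\mathcal K:\ \|x-c\|\le r,\ \langle b,x-c\rangle\le2\beta r^2\}.$$

Lemma 2 gives $\|c-x^*\|\le r$ and $0\le\langle\bar g,c-x^*\rangle\le\beta r^2$. Smoothness and balance give $\|a-\bar g_i\|\le2\beta r$ and $\|b-\bar g\|\le2\beta r$. The displayed set therefore contains $x^*$. It follows that
$$\langle\bar g_i,p-x^*\rangle\le4\beta r^2,\qquad\langle\bar g,p-x^*\rangle\le5\beta r^2,\qquad\|p-x^*\|\le2r .$$
The epoch contributes at most $5\beta r^2m+2r\sigma\sqrt m+2\beta r^2m\le120\kappa\sigma^2/\mu$ to either regret. Summing with (1) proves the claim. ∎

Even with separate decisions, the factor $\sigma^2$ is necessary.

**Proposition 4.** Under Assumptions 1 and 2, let $T$ be even and $0<\sigma\le2\mu D\sqrt T$. For every $\mathcal K$ and every algorithm, there is a fixed $\sigma$-balanced sequence with
$$\max\{\mathbb EN_1(T),\ \mathbb ER^1(T)/n\}\ge\frac{\sigma^2}{64\mu}.$$
In particular, one of these regrets is linear in adversarial order.

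*Proof.* Put $\gamma=\sigma/(2\mu\sqrt T)\le D$ and $p=v+\gamma e$. Agent 1 always has the loss $\frac\mu2\|x-p\|^2$. The other agents share a loss of the same form, with a different centre.

In the first sequence, that centre is chosen so that the average of all $n$ centres is always $v$. The second sequence has the same first half, and its average centre is $v+2\gamma e$ in the second half. All centres are within $3\gamma$ of $v$. Each gradient at $x^*$ differs from its time average by at most $2\mu\gamma$. Both sequences are thus admissible and $\sigma$-balanced.

In the first sequence, $x^*=v$ and $R^1(T)/n=\frac\mu2\sum_t\|x_{1,t}-v\|^2$. In the second, $x^*=p$ and $N_1(T)=\frac\mu2\sum_t\|x_{1,t}-p\|^2$. The decisions in the first half have the same law in both cases, and $\|x-v\|^2+\|x-p\|^2\ge\gamma^2/2$. The two expected regrets therefore sum to at least $\mu\gamma^2T/8=\sigma^2/(32\mu)$. ∎

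## 5 | CONCLUSION

For smooth, strongly convex losses in random order with a known horizon, a network on a polytope can play one decision and give every agent its offline loss up to $O(\log^2T)$ in expectation. This rate is optimal and is attained without projections. On a general compact convex set with at least $2d$ agents, the reflection modulus determines the minimax exponent.

The bounds are sharp in $T$, up to logarithms in the polynomial cases. We do not claim optimal dependence on the dimension, the conditioning or the network. It remains open whether stored losses can be replaced by one gradient per round, and which modulus governs the case of fewer than $2d$ agents.

## REFERENCES

1. Shen, X., Li, D., Fang, R., Dong, Q.: A conditional gradient algorithm for distributed online optimization in networks. IET Control Theory Appl. 15, 570–579 (2021)
2. Yan, F., et al.: Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE Trans. Knowl. Data Eng. 25, 2483–2493 (2013)
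3. Zhang, W., et al.: Projection-free distributed online learning in networks. ICML, 4054–4062 (2017)
4. Wan, Y., Wei, T., Xue, B., Song, M., Zhang, L.: Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173
5. Yuan, D., Proutiere, A., Shi, G.: Multi-agent online optimization. arXiv:2612.43892
6. Achddou, J., Cesa-Bianchi, N., Qiu, H.: Distributed online optimization with stochastic agent availability. arXiv:2411.16477
7. Garber, D., Hazan, E.: A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim. 26, 1493–1528 (2016)
8. Mannor, S., Tsitsiklis, J.N., Yu, J.Y.: Online learning with sample path constraints. J. Mach. Learn. Res. 10, 569–590 (2009)
9. Garber, D., Korcia, G., Levy, K.Y.: Online convex optimization in the random order model. ICML (2020)
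10. Even-Dar, E., Mannor, S., Mansour, Y.: Learning with global cost in stochastic environments. COLT (2010)
11. Jasin, S., Kumar, S.: A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Math. Oper. Res. 37, 313–345 (2012)
12. Bumpensanti, P., Wang, H.: A re-solving heuristic with uniformly bounded loss for network revenue management. Manage. Sci. 66, 2993–3009 (2020)
13. Besbes, O., Kanoria, Y., Kumar, A.: Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. Oper. Res. 73 (2025)
14. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679–1706 (1994)
15. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8, 231–357 (2015)
16. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn., Chapter IX. Cambridge University Press (1952)
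17. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. I, 3rd edn. Wiley (1968)
18. Hensley, D.: Slicing convex bodies: bounds for slice area in terms of the body's covariance. Proc. Amer. Math. Soc. 79, 619–625 (1980)
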